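# A Short Proof of Decidability for Manipulation Planning without Singular Contacts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a robot translates in the plane among static obstacles and $n$ movable objects, all semi-algebraic, and can carry up to $m$ objects at once. Vendittelli, Laumond and Mishra stated that the existence of a manipulation path is decidable, leaving aside singularities that they do not specify. We give a short proof, for all $n$ and $m$, for paths obeying three conditions: objects do not touch one another; the robot touches at most $m$ of them; and when it touches several, these are clear of the static obstacles. The proof is an induction on the set of objects that the robot may touch. Some restriction is unavoidable: if objects may touch one another, and may consist of several pieces, the problem is undecidable.

## I. Introduction

A robot can travel between two placements among static obstacles exactly when they lie in the same connected component of its free space. With movable objects this criterion fails, because an object moves only while the robot holds it.

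Wilfong [1] introduced planning with movable obstacles and treated discrete grasps. Alami, Siméon and Laumond [2] formulated manipulation planning with discrete grasps and placements. Dacre-Wright, Laumond and Alami [3] solved the continuous problem for one object by a *reduction property*, which converts motion in contact into finitely many grasps and releases.

Vendittelli, Laumond and Mishra considered three disks [4], and then any number of objects of any semi-algebraic shape [5]. Their theorem characterizes solvability by connectivity in a finite *manipulation graph*. The argument uses stratified controllability [6], retracts a cell decomposition onto the contact manifolds, and refines it by repeated projection and lifting. Deshpande, Kaelbling and Lozano-Pérez [7] took a related approach to task and motion planning. Vega-Brown and Roy [8] gave a polynomial-space procedure under a hypothesis of uniform stratified accessibility, and proved undecidability for arbitrary semi-algebraic constraints. Krishna et al. [9] showed that reachability for constant-rate multi-mode systems is undecidable in general, but decidable in open polyhedral free spaces.

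This paper rests on one observation. Away from singular contacts, if the robot can eventually touch every object of a set $S$, then the reachable set is open relative to the free placements of the robot and those objects. It is therefore a connected component of the set of such placements that have the same property, and that set can be computed from the proper subsets of $S$. No control theory, retraction or refinement of cells is needed, and all values of $m$ are handled together.

The scope of the result needs care. The free space of [5] permits contact between objects, while its construction sets aside unspecified "potential singularities". **We do not prove the statement with no exclusions, because it is false for the shapes allowed in [5].** We prove the following.

- Theorem 1 gives the graph characterization and decidability, for all $n$, $m$ and semi-algebraic shapes, for paths satisfying the three conditions in the abstract. These conditions are ours. They exclude nothing when $n=1$.
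- Theorem 2 shows that dropping the first condition alone makes the problem undecidable. Its objects are disconnected unions of polygons.

Section II fixes the model. Sections III and IV contain the whole decidability proof. Section V examines the excluded contacts, and Section VI concludes.

## II. Problem formulation

### A. Configuration space

The robot $R$ and the objects $O_1,\dots,O_n$ are compact semi-algebraic subsets of $\mathbb R^2$ with nonempty interior. The static obstacles form a closed semi-algebraic set $B$. All input numbers are real algebraic, and $1\le m\le n$. Two bodies *meet* if they intersect, *overlap* if their interiors intersect, and *touch* if they meet without overlapping.

A configuration $q=(r,x_1,\dots,x_n)$ lists the translations of the robot and the objects. Let $A_i$ be the set of values of $x_i-r$ for which $O_i$ does not overlap the robot. Let $E_i$ be the set of values of $x_i$ for which it does not overlap $B$. Both are closed and semi-algebraic. Put
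$$Z=\{q:\ x_i-r\in A_i,\ x_i\in E_i\ \text{ for all } i\}.$$
As in [5], $\mathcal C_{\rm free}$ consists of the $q\in Z$ in which the robot does not meet $B$ and no two objects overlap.

Let $T(q)$ be the set of objects meeting the robot; we identify objects with their indices. Call $q\in\mathcal C_{\rm free}$ *regular* if

- **(R1)** no two objects touch;
- **(R2)** $|T(q)|\le m$;
- **(R3)** when $|T(q)|\ge2$, no object of $T(q)$ touches $B$.

Condition (R2) is empty for $m=n$. For $m<n$ it mirrors the removal, in [5], of the graph nodes with more than $m$ contacts.

Meeting is a closed condition. Hence the set $X$ of regular configurations has the form
$$X=Z\cap U,\qquad U\text{ open and semi-algebraic}.\tag{1}$$

### B. Manipulation paths

A *move* is a continuous path along which a fixed set $G$ of at most $m$ objects touch the robot and translate with it, while the other objects stay still. It is a *transit* if $G=\emptyset$ and a *transfer* otherwise. The robot may slide along objects that it does not grasp. A *manipulation path* is a finite concatenation of moves. Such paths can be reversed.

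*Regular Manipulation Planning Problem.* Given the bodies, $m$, and $q_s,q_g\in X$, decide whether a manipulation path in $X$ joins $q_s$ to $q_g$.

### C. Leaves and reachable sets

For $S\subseteq\{1,\dots,n\}$ define:

- $X_S=\{q\in X:T(q)\subseteq S\}$;
- the *leaf* $L_S(q)$, consisting of the configurations that agree with $q$ on every object outside $S$;
- the *class* $[q]_S$, consisting of the configurations joined to $q$ by a manipulation path in $X_S$, with $[q]_S=\{q\}$ if $q\notin X_S$;
- $W_S$, the set of $q\in X_S$ such that each object of $S$ touches the robot at some configuration of $[q]_S$.

The classes partition the configuration space. Each is path connected and lies in one leaf, and $W_S$ is a union of classes.

## III. Controllability at regular configurations

### A. Correcting the objects in contact

The first lemma is a local form of the reduction property of [3], [5]. We use the fact that a semi-algebraic set $A$ is locally path connected [10, Ch. 5]. Thus, as $a'\in A$ tends to $a\in A$, the two can be joined in $A$ by paths whose diameter tends to zero. We call these paths *short*.

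**Lemma 1.** *Let $p\in X$ and $I=T(p)$. Every $q\in X$ close enough to $p$ is joined by a manipulation path in $X_I$ to the configuration that has the robot and the objects of $I$ as in $p$, and the other objects as in $q$.*

*Proof.* Take a ball $N\subseteq U$ around $p$ in which the robot meets no object outside $I$. If $|I|\ge2$, use (R3) to shrink $N$ so that $x_i\in E_i$ throughout $N$ for all $i\in I$.

Starting from $q$, perform one round for each $j\in I$. Keep $O_j$ still, and move the robot so that $x_j-r$ follows a short path in $A_j$ to its value at $p$. Grasp each other object of $I$ at the first instant of the round at which the robot meets it, and hold it until the round ends.

A round consists of finitely many moves, each carrying fewer than $|I|\le m$ objects. The robot overlaps no object: $x_j-r$ stays in $A_j$, and every other relative position in $I$ is frozen from first contact. Relative positions corrected in earlier rounds are preserved, since those objects touch the robot from the start. If $|I|=1$, no object moves during the round.

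After the last round, all objects of $I$ are placed relative to the robot as in $p$. Grasp them all, which (R2) permits, and translate them with the robot to their positions in $p$. Use a short path in $E_i$ if $I=\{i\}$, and a segment otherwise.

There are $|I|+1$ stages, and the diameter of each tends to zero as its initial point tends to $p$. For $q$ close enough to $p$, the whole path therefore stays in $N$. By the choice of $N$ and of the last stage it also stays in $Z$, so it lies in $X_I$. ∎

### B. Correcting the objects within reach

We now carry this local freedom along a path, an idea familiar from Sussmann's orbit theorem [11]. The robot follows a fixed tour and corrects the position of each object on first reaching it.

**Lemma 2.** *If $q\in W_S$, then $[q]_S$ contains every $q'\in X\cap L_S(q)$ close enough to $q$.*

*Proof.* Concatenating paths from $q$ with their reversals gives a manipulation path $\gamma$ in $X_S$, with $\gamma(0)=q$, along which the robot touches every object of $S$. Let $0=t_0<\dots<t_k$ consist of $0$ and the times at which it touches an object for the first time. Let $J_l$ be the set of objects touched during $[0,t_l]$. Then
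$$J_0=T(q),\qquad J_{l+1}=J_l\cup T(\gamma(t_{l+1})),\qquad J_k=S.$$

Write $q'=q+e$. Obtain $e_l$ from $e$ by setting to zero the components of the robot and of the objects in $J_l$. We show by induction on $l$ that, if $e$ is small enough,
$$\gamma(t_l)+e_l\in[q']_S .$$
For $l=0$ this is Lemma 1 at $q$.

For the step, let $p=\gamma(t_{l+1})$. Fix $t\in(t_l,t_{l+1})$ so close to $t_{l+1}$ that $\gamma(t)$ is interior to the neighborhood given by Lemma 1 at $p$, and that the robot meets no object outside $T(p)$ during $[t,t_{l+1}]$.

On $[t_l,t]$, the objects outside $J_l$ are still at their positions in $q$, and are at positive distance from the robot. Adding $e_l$ puts them at their positions in $q'$, which lie in the sets $E_i$, and changes nothing else. By (1) and compactness, $\gamma+e_l$ is a manipulation path in $X_S$ on $[t_l,t]$ when $e$ is small.

Now apply Lemma 1 at $p$ to $\gamma(t)+e_l$. The objects outside $T(p)$ do not move during $[t,t_{l+1}]$, so the lemma leads to $p+e_{l+1}$, within $X_{T(p)}\subseteq X_S$. This completes the induction.

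Since $q'\in L_S(q)$, we have $e_k=0$. Thus $q'$ and $q$ are both joined to $\gamma(t_k)$. ∎

## IV. Constructing the manipulation graph

### A. Components of fibers

We use two standard algorithms [10, Chs. 5 and 11].

- *Quantifier elimination.* A set defined by a first-order formula over the reals is semi-algebraic, and a quantifier-free description of it can be computed.
- *Cylindrical decomposition.* A semi-algebraic set $W\subseteq\mathbb R^k\times\mathbb R^l$ can be effectively partitioned into finitely many semi-algebraic cells, whose fibers over each $y\in\mathbb R^k$ are empty or connected.

Call two cells *adjacent over $y$* if the fiber of one meets the closure of the fiber of the other. This is a first-order condition on $y$. As there are finitely many cells, two points lie in the same component of the fiber $W_y$ exactly when their cells are linked by a chain of cells adjacent over $y$. Only finitely many chains have no repetition. Hence the relation "$z$ and $z'$ lie in the same component of $W_y$" is semi-algebraic in $(y,z,z')$ and computable.

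### B. Induction on the set of objects

**Lemma 3.** *A configuration $q\in X_S$ belongs to $W_S$ if and only if*
$$\forall i\in S\quad \exists p\in X_S\cap\overline{[q]_{S\setminus\{i\}}}:\quad i\in T(p).\tag{2}$$
*Moreover, for every $q$,*
$$[q]_S=\begin{cases}\text{the component of $q$ in }W_S\cap L_S(q),& q\in W_S,\\[2pt] \{q\}\cup\bigcup_{i\in S}[q]_{S\setminus\{i\}},& q\notin W_S.\end{cases}\tag{3}$$

*Proof.* Let $q\in W_S$ and $i\in S$. Follow a manipulation path in $X_S$ from $q$ up to the first configuration $p$ at which the robot touches $O_i$. Either $p=q$, or $p$ is a limit of earlier points of the path, all of which lie in $[q]_{S\setminus\{i\}}$. This gives (2).

Conversely, let $p$ be as in (2). Choose a point of $[q]_{S\setminus\{i\}}\subseteq[q]_S$ close to $p$. Lemma 1 joins it, within $X_S$, to a configuration where the robot touches $O_i$. So (2) implies $q\in W_S$.

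The classes contained in $W_S\cap L_S(q)$ partition that set. They are connected, and by Lemma 2 they are relatively open. They are therefore its connected components, which proves the first case of (3).

If $q\in X_S\setminus W_S$, some $i\in S$ is never touched in $[q]_S$, so $[q]_S=[q]_{S\setminus\{i\}}$. The other terms of the union are contained in $[q]_S$. If $q\notin X_S$, both sides equal $\{q\}$. ∎

Process the sets $S$ in order of increasing size, starting from $W_\emptyset=X_\emptyset$. Formula (2) defines $W_S$ in first-order terms from the relations $q'\in[q]_{S\setminus\{i\}}$. Formula (3) and Section IV-A then give the relation $q'\in[q]_S$, taking as $y$ the positions of the objects outside $S$. All these sets and relations are thus semi-algebraic and computable.

### C. The graph

Given $q_s\in X$, let $S^*$ be the set of objects that the robot can touch along manipulation paths in $X$ from $q_s$. All such paths stay in $X_{S^*}$. Hence the reachable set is $[q_s]_{S^*}$, and $q_s\in W_{S^*}$. Any $S$ with $q_s\in W_S$ is contained in $S^*$, so we can compute $S^*$ as the largest such $S$.

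Decompose $W_{S^*}\cap L_{S^*}(q_s)$ into finitely many connected semi-algebraic cells. These are the nodes of the *manipulation graph*. Join two nodes when one cell meets the closure of the other.

**Theorem 1.** *Let $q_s,q_g$ be regular. A manipulation path through regular configurations joins them if and only if they lie in cells of the same connected component of the manipulation graph. The graph is computable, so the Regular Manipulation Planning Problem is decidable.*

*Proof.* By (3), the reachable set is the component of $q_s$ in $W_{S^*}\cap L_{S^*}(q_s)$. By Section IV-A, this is the union of the cells in the graph component of the cell containing $q_s$. Every step of the construction is effective. ∎

The graph depends on $q_s$ only through $S^*$ and the positions of the objects outside $S^*$. Some such dependence is necessary, since an object out of reach may have infinitely many mutually unreachable positions.

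### D. Example: $n=2$, $m=1$

The set $W_{\{1\}}$ consists of the regular configurations from which the robot can reach $O_1$ without touching $O_2$. Its components, for fixed $x_2$, describe everything that can then be done by handling $O_1$ alone. The set $W_{\{2\}}$ is symmetric.

In $W_{\{1,2\}}$, the robot can reach $O_1$ while moving only $O_2$, and can reach $O_2$ while moving only $O_1$. Each component of this set is a full reachable set, although the robot never touches both objects at once.

## V. Generality and limits of the approach

### A. Singular contacts and clearance

Nothing above uses the dimension of the workspace, so Theorem 1 holds for translations in $\mathbb R^d$. The proof also settles the problem without (R1) and (R3), except in a borderline case that it can recognize.

Let $n\ge2$ and $q_s,q_g\in\mathcal C_{\rm free}$. Let $\Omega$ be the open set of placements $x=(x_1,\dots,x_n)$ in which some object overlaps another object or $B$. The signed clearance
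$$\delta(q)=\operatorname{dist}(x,\Omega)-\operatorname{dist}(x,\Omega^c)$$
is continuous and semi-algebraic, and is nonnegative exactly when $x\notin\Omega$.

Let $X^\varepsilon$ be the set of configurations with $\delta>\varepsilon$ in which the robot misses $B$, overlaps no object, and satisfies (R2). Let $\delta^*\in[-\infty,\infty]$ be the supremum of the $\varepsilon$ for which a manipulation path in $X^\varepsilon$ joins $q_s$ to $q_g$.

**Corollary.** *The value $\delta^*$ is computable exactly. If $\delta^*\ne0$, a manipulation path in $\mathcal C_{\rm free}$ satisfying (R2) joins $q_s$ to $q_g$ if and only if $\delta^*>0$.*

*Proof.* Lemmas 1–3 use only (1), (R2), and the fact that $x_i$ is interior to $E_i$ whenever $i\in T(q)$ and $|T(q)|\ge2$. These hold for $X^\varepsilon$ if we take $E_i=\mathbb R^2$. Carrying $\varepsilon$ as a parameter through (2) and (3) computes the set of feasible $\varepsilon$, and hence $\delta^*$.

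A path in $X^\varepsilon$ with $\varepsilon>0$ lies in $\mathcal C_{\rm free}$. A path in $\mathcal C_{\rm free}$ satisfying (R2) lies in $X^\varepsilon$ for every $\varepsilon<0$. ∎

### B. The unrestricted problem

**Theorem 2.** *The existence of a manipulation path in $\mathcal C_{\rm free}$ is undecidable. This holds for a square robot, rational polygonal obstacles, objects that are finite, possibly disconnected, unions of rational convex polygons, and regular $q_s,q_g$. It holds even if the robot can never touch two objects at once, so that $m$ is irrelevant and only (R1) can fail.*

*Proof.* It is undecidable whether a deterministic two-counter machine, started with empty counters, halts with empty counters [12]. We simulate such a machine. Coding computations by piecewise affine maps is standard (see [13]), and the use of determinism to make backward steps harmless goes back to Post [14].

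*The machine.* An instruction either increments a counter, or tests it and decrements it if it is positive. Number the states $0,\dots,k-1$. Encode state $\sigma$ with counters $c_1,c_2$ by
$$w=\left(\frac{2\sigma+2^{-c_1}}{2k},\ 2^{-c_2}\right)\in[0,1]^2 .$$
Each branch $e\ge1$ of an instruction acts by a rational map
$$f_e(w)=(\lambda_{e1}w_1+\mu_{e1},\ \lambda_{e2}w_2+\mu_{e2}),\qquad \lambda_{ej}\in\{\tfrac12,1,2\}.$$
Its domain is a rectangle $I_{e1}\times I_{e2}$, obtained by letting $2^{-c_j}$ range over $\{1\}$, $[0,\frac12]$ or $[0,1]$, according as counter $j$ is found zero, found positive, or not tested. Its image lies in $[0,1]^2$.

The rectangles are disjoint, so the branches define a partial function. It is undefined at the halting code $w^h$. Let $H$ be the set of points whose forward orbit contains $w^h$, and let $f_0$ be the identity on $[0,1]^2$. For every $e\ge0$ and every $w$ in the domain of $f_e$,
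$$w\in H\iff f_e(w)\in H.\tag{4}$$
The undecidable question is whether the initial code $w^0$ lies in $H$.

*The objects.* For $j=1,2$ there are two sliders, $P_j$ at position $(u_j,0)$ and $Q_j$ at position $(0,v_j)$, with $u_j,v_j\in[0,1]$. For each $e\ge0$ and each $j$ there is a key $K_{ej}$. Write $\lambda,\mu,I$ for $\lambda_{ej},\mu_{ej},I_{ej}$. We constrain the position $(a,b)$ of this key by
$$\begin{gathered}0\le a\le4,\qquad \lambda a+b\in\lambda I,\\ a-u_j\le1\quad\text{or}\quad\lambda(a-u_j)+b=0,\\ a\le1\quad\text{or}\quad\lambda a+(b-v_j)=-\mu .\end{gathered}$$
A key with $a=0$ does not restrict the sliders. If $a>2$, the constraints force
$$u_j\in I,\qquad v_j=\lambda u_j+\mu.\tag{5}$$
Conversely, when (5) holds, the key can move at $a=0$ to $b=\lambda u_j$. It can then slide along the line $\lambda a+b=\lambda u_j$ to $a=4$, and back.

*Enforcing the constraints.* Each constraint, including those on the sliders, concerns one position or the difference of two. Together they confine these vectors to a compact subset of $D=(-10,10)^2$. Within $D$, each constraint says that its vector avoids finitely many open convex rational polygons $V\subseteq D$.

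For each such $V$ choose a site $o$, far from the other sites and from the rest of the scene. Give the first body the piece $o-\frac12\overline V$ and the second the piece $o+\frac12\overline V$. For a constraint on one position, the second body is $B$. Since $\frac12V+\frac12V=V$, the translated pieces overlap exactly when the vector lies in $V$, and meet exactly when it lies in $\overline V$.

While all the vectors lie in $D$, absence of overlap at the sites is thus equivalent to the constraints. A continuous motion without overlap that starts within the constraints therefore never leaves them.

*The rooms.* The robot is a square of side $100$. Walls confine it to a lower and an upper room, joined by one long vertical corridor of width $101$ for each $e\ge0$.

We add unit squares to the objects as handles. Each $P_j$ has one in the upper room, each $Q_j$ has one in the lower room, and each key has one in both. The handles are far from each other and from the walls. The robot can therefore move any object with a handle in its room along any path that the constraints permit.

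Corridor $e$ has two niches in its right wall, one for each $j$, far from each other and from its ends. In local coordinates the corridor has abscissas $(0,101)$ and the niche is $[101,111]\times[-20,20]$, which is too small for the robot to enter. The key $K_{ej}$ has one further piece, a pin occupying
$$[97+a,\,102+a]\times[b-1,\,b+1].$$
Since $-8\le b\le2$, the pin never meets a wall. The robot can be level with the center of the niche only if $97+a>100$, which forces (5). When $a=4$ it passes freely.

The robot can touch only handles and pins, and only one at a time.

In $q_s$, the robot is in the lower room and touches nothing, $u=w^0$, $v=0$, and each key is at $(0,\lambda\min I)$. The configuration $q_g$ is the same except that $u=w^h$. With $a=0$, the inequalities $a-u_j\le1$ and $a\le1$ are strict, so no two objects touch. Both configurations are regular.

*If $w^0\in H$, a path exists.* Suppose that the robot is in the lower room, all keys have $a=0$, and $u$ is in the domain of $f_e$ with $e\ge1$. The robot sets $v=f_e(u)$, opens corridor $e$, goes up, and returns the two keys to $a=0$. It then sets $u=v$, opens corridor $0$, goes down, and returns those keys. This performs one step of the machine. When $u=w^h$, it resets $v$ and the keys and moves to its position in $q_g$.

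*If a path exists, $w^0\in H$.* By continuity, the path makes finitely many passages from one room to the other. During a passage through corridor $e$, no slider moves and the robot passes both pins. Hence $v=f_e(u)$ by (5), and by (4) we have $u\in H\iff v\in H$.

Between consecutive passages, $u$ is constant if the robot is on the lower side, and $v$ is constant if it is on the upper side. Before the first passage and after the last, $u$ is constant. It follows that $w^0\in H\iff w^h\in H$, and the latter is true. ∎

In these scenes the robot's free space with respect to the static obstacles is open, as [5] requires. That hypothesis alone therefore cannot yield a computable manipulation graph for all of $\mathcal C_{\rm free}$.

## VI. Conclusion

For paths satisfying (R1)–(R3), manipulation planning reduces to computing connected components, once for each subset of the objects. The only geometric ingredient is that small errors can be corrected as the objects are reached. If contact between objects is allowed, no decision procedure exists for general semi-algebraic shapes. We have not determined whether (R2) or (R3) can be dropped while keeping (R1), or whether undecidability persists for connected planar objects.
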